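\documentclass[10pt,journal,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of the Throughput Guarantee of Virtual Queue Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a cluster of identical single-resource servers that run jobs of random size without preemption. Service times are geometric, and arrivals are i.i.d.\ with finite variance. Psychas and Ghaderi showed that their Virtual Queue Scheduling (VQS) algorithm with $2J$ queues attains at least $2/3$ of the maximum throughput, for every size distribution on $[2^{-J},1]$. We give a short, self-contained proof. Weights on individual jobs compare VQS directly with an arbitrary scheduler, so the optimal throughput never has to be characterized. A correction to the quadratic Lyapunov function then gives negative drift in a single time slot. The same two tools yield their bound for distributions with smaller jobs, and their $1/2$ guarantee for Best-Fit when sizes are bounded away from zero.
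\end{abstract}

\section{Introduction}

A cluster scheduler decides which waiting jobs share a server. When job sizes take only a few values, it can list the ways of filling a server and choose among them according to the queue lengths. When sizes follow an unknown and possibly continuous distribution, no such list is available.

Psychas and Ghaderi~\cite{PG19} showed that a short, fixed list suffices if one gives up a third of the throughput. Their VQS algorithm sorts jobs into $2J$ types and uses only $4J-4$ server configurations. Their main theorem~\cite[Theorem~3]{PG19} states that if all sizes are at least $2^{-J}$, then VQS is stable at every workload below $\frac23\rho^\star$. Here $\rho^\star$ is the limit for schedulers that may know the size distribution, service times are geometric, and arrivals are i.i.d.\ with finite variance.

A proof has to overcome two obstacles. First, $\rho^\star$ depends on infinitely many job sizes. Second, a server may change its configuration only when it is empty, so its configuration is usually out of date. We handle each obstacle with one elementary lemma.

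\subsection{Related Work}

The proof in~\cite{PG19} is the only earlier one known to us. It expresses $\rho^\star$ as a limit over finer and finer partitions of the sizes. It compares each of these with the VQS partition in a five-case analysis and deduces a statement about convex hulls. It then estimates the drift over a long time window, on a likely event on which all servers have nearly optimal configurations most of the time, and applies a recurrence criterion for Markov chains on Polish spaces. The window argument follows~\cite{PG17}. More recently, Yao, Kowalik and Grosof~\cite{YKG26} obtained throughput-optimal families of policies for continuous requirements. Their discretization depends on the load and the distribution, so their results concern different algorithms.

Our ingredients have clear precedents. Weight functions that are bounded on every packing are a classical tool in bin packing~\cite{JDUGG74,FS04}. The quadratic drift analysis of MaxWeight is due to Tassiulas and Ephremides~\cite{TE92}. The idea of adding the suboptimality of the current schedule to the Lyapunov function appears in Tassiulas's work on randomized scheduling~\cite{T98}. Our moment bound combines arguments of Kingman~\cite{K62} and Hajek~\cite{H82}. Proposition~\ref{prop:pack} is a job-by-job form of~\cite[Proposition~1]{PG19}, whose proof also compares weight with size. We prove everything that we use.

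\subsection{Main Contributions}

The algorithms and their guarantees are those of~\cite{PG19}. Our contribution is the proof.
\begin{itemize}
\item[\textbf{1.}] \textbf{Direct Comparison with Every Scheduler.} A balance of arriving and departing weight (Lemma~\ref{lem:weight}) replaces the characterization of $\rho^\star$, the refined partitions and the convex hulls.
\item[\textbf{2.}] \textbf{One-Slot Drift.} The suboptimality of a server's configuration contracts in expectation, up to a constant, in every slot. Lemma~\ref{lem:drift} turns this into a uniform bound on the mean queue length. No time windows or Markov chain theory are needed.
\item[\textbf{3.}] \textbf{One Argument for Two Algorithms.} The proof for VQS is in Section~\ref{sec:vqs}. Section~\ref{sec:bf}, which that proof does not use, applies the same lemmas to Best-Fit with a positive minimum job size.
\end{itemize}

\section{System Model and Definitions}

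We work in the model of~\cite{PG19}.

\subsubsection*{Cluster and Job Model}
There are $L$ servers of capacity one. Job sizes are independent copies of a random variable $R\in(0,1]$. A \emph{packing} is a finite list of sizes with sum at most one. The jobs in each server must always form a packing.

\subsubsection*{Queueing Model}
In slot $t=0,1,\dots$, the scheduler first moves some waiting jobs into servers, without knowledge of the future. Then each job in service finishes with probability $\mu>0$, and $A(t)$ new jobs join the queue. Unfinished jobs stay in their servers. The $A(t)$ are i.i.d.\ with mean $\lambda$ and finite variance. Arrival counts, sizes and completions are all independent. Initially the servers are empty, and a fixed finite set of jobs has just arrived.

Let $\mathcal F_t$ be the history up to and including the scheduling step of slot $t$, and write $\E_t=\E[\,\cdot\mid\mathcal F_t]$. Unless stated otherwise, quantities indexed by $t$ are observed just after this step. The notation $O(1)$ stands for a constant that depends on neither $t$ nor the state.

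\subsubsection*{Stability and Maximum Supportable Workload}
Let $Q(t)$ be the number of jobs waiting at the start of slot $t$. The system is \emph{stable} if $\limsup_t\E Q(t)<\infty$. The \emph{workload} is $\rho=\lambda/\mu$, and $\rho^\star$ is the supremum of the workloads at which some scheduler is stable.

\section{Conditions for Stability}

\subsection{A Bound on the Maximum Supportable Workload}

\begin{lemma}\label{lem:weight}
Let $w:(0,1]\to[0,\infty)$ be measurable, and suppose that $\sum_i w(r_i)\le B$ for every packing $(r_i)$. Then
\[
\rho^\star\,\E w(R)\le LB .
\]
\end{lemma}

\begin{proof}
Give a job of size $r$ the weight $w(r)$, which is at most $B$. Under any scheduler, the expected weight arriving in a slot is $\lambda\E w(R)$, and the expected weight departing is at most $\mu LB$. If $\rho\,\E w(R)>LB$, the expected weight in the system therefore tends to infinity. That weight is at most $B(Q(t)+L)$, so the system is unstable.
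\end{proof}

In particular, $w(r)=r$ gives $\rho^\star\le L/\E R<\infty$.

\subsection{A One-Slot Drift Criterion}

In the next lemma, $Y$ measures the backlog, and $G$ measures how poorly the servers are currently set up to serve it.

\begin{lemma}\label{lem:drift}
Let $Y(t),G(t)\ge0$ be $\mathcal F_t$-measurable, with $Y(0)$ bounded. Suppose there are constants $c,\delta,p>0$ such that, for all $t$,
\begin{itemize}
\item[(a)] $|Y(t+1)-Y(t)|\le A(t)+c$ and $G(t)\le cY(t)$;
\item[(b)] $\E_t[Y(t+1)^2]\le Y(t)^2-\delta Y(t)+cG(t)+c$;
\item[(c)] $\E_t[G(t+1)]\le(1-p)G(t)+c$.
\end{itemize}
Then $\sup_t\E Y(t)<\infty$.
\end{lemma}

\begin{proof}
Put $W=(Y^2+cG/p)^{1/2}$. By (a), $Y\le W\le Y+c^2/(2p)$. Adding $c/p$ times (c) to (b) cancels the term $cG(t)$. Hence, for some constant $C>0$,
\begin{equation}\label{eq:W}
\begin{gathered}
\E_t[W(t+1)^2]\le W(t)^2-\delta W(t)+C,\\
|W(t+1)-W(t)|\le A(t)+C .
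\end{gathered}
\end{equation}
Summing the first line over $t$ already bounds the time averages of $\E W(t)$. The Appendix shows that \eqref{eq:W} also gives $\sup_t\E W(t)<\infty$.
\end{proof}

\section{Partition Based Scheduling}\label{sec:vqs}

\subsection{Types and Configurations}

Fix an integer $J\ge2$. For $m=0,\dots,J-1$, let
\[
I_{2m}=\big(\tfrac23\,2^{-m},\,2^{-m}\big],\quad
I_{2m+1}=\big(\tfrac12\,2^{-m},\,\tfrac23\,2^{-m}\big].
\]
A job of size $r\in I_j$ has \emph{type} $\tau(r)=j$. A job of size at most $2^{-J}$ has type $2J-1$, and VQS treats its size as $2^{-J}$. Each type has its own virtual queue. Let $P$ be the vector with entries $P_j=\Prob(\tau(R)=j)$.

For $j\ne1$, put $n_j=1/\sup I_j$. Thus $n_0=1$, $n_2=2$, and $n_3,n_4,\dots$ are $3,4,6,8,12,\dots$. Every size $r\ge2^{-J}$ of type $j\ne1$ satisfies
\begin{equation}\label{eq:size}
\frac{2}{3n_j}\le r\le\frac1{n_j}.
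\end{equation}
With $e_j$ denoting the unit vectors, the set $\mathcal K$ of \emph{configurations} from~\cite{PG19} consists of
\[
n_je_j\quad(j\ne1),\qquad e_1+\lfloor n_j/3\rfloor e_j\quad(j\ge3).
\]
For $x\in\mathbb R_+^{2J}$, define
\[
M(x)=\max_{k\in\mathcal K}\ip{k}{x}.
\]
Every type occurs in some configuration, so $M(x)\ge\max_jx_j\ge\|x\|_2/\sqrt{2J}$.

\subsection{The VQS Algorithm}

Each server has an active configuration $k\in\mathcal K$. In the scheduling step it acts as follows.
\begin{enumerate}
\item If it is empty, it chooses a new $k$ with $\ip{k}{q}=M(q)$, where $q$ is the vector of virtual queue lengths. Otherwise it keeps $k$.
\item If $k_1=1$, it sets aside $2/3$ of its capacity for one type-$1$ job, and fills that place if it is vacant and such a job is waiting. In the remaining capacity it admits jobs of the type $j\ne1$ with $k_j>0$, in queue order, for as long as they fit.
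\end{enumerate}
Type-$1$ jobs have size at most $2/3$. Together with the upper bound in \eqref{eq:size}, this shows that after scheduling, for every type $j$,
\begin{equation}\label{eq:fill}
\begin{gathered}
\text{the server holds at least $k_j$ jobs of type $j$,}\\
\text{or no job of type $j$ is waiting.}
\end{gathered}
\end{equation}

\subsection{Throughput Guarantee}

The factor $2/3$ comes from the following inequality.

\begin{proposition}\label{prop:pack}
Let $x\in\mathbb R_+^{2J}$. Every packing $(r_i)$ with all $r_i\ge2^{-J}$ satisfies $\sum_ix_{\tau(r_i)}\le\frac32M(x)$.
\end{proposition}

\begin{proof}
Call $x_j$ the weight of a type-$j$ job. Write $M=M(x)$ and $d=M-x_1\ge0$. For $j\ge3$, the integer $n_j$ is a multiple of $3$ or $4$, so $\lfloor n_j/3\rfloor\ge n_j/4$. For a job of type $j$ and size $r$, the two families of configurations and \eqref{eq:size} give
\begin{align}
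x_j&\le M/n_j\le\tfrac32Mr &&(j\ne1),\label{eq:alone}\\
x_j&\le 4d/n_j\le6dr &&(j\ge3).\label{eq:mixed}
\end{align}
If the packing has no type-$1$ job, sum \eqref{eq:alone}.

Otherwise, remove a type-$1$ job, which weighs $M-d$. The remaining jobs have total size below $1/2$, so their types are at least $2$. We must show that they weigh at most $M/2+d$. If one of them has type $2$, it weighs at most $M/2$. The others then have total size below $1/6$, and weigh at most $d$ by \eqref{eq:mixed}. If none has type $2$, both \eqref{eq:alone} and \eqref{eq:mixed} apply, and the weight is at most
\[
\min\{\tfrac34M,\,3d\}\le\tfrac23\cdot\tfrac34M+\tfrac13\cdot3d=\tfrac12M+d.\qedhere
\]
\end{proof}

\begin{theorem}[{\cite[Theorem~3]{PG19}}]\label{thm:vqs}
If $R\ge2^{-J}$ almost surely, then VQS is stable for every $\rho<\frac23\rho^\star$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:pack}, Lemma~\ref{lem:weight} applies with $w(r)=x_{\tau(r)}\ind\{r\ge2^{-J}\}$ and $B=\frac32M(x)$. It gives $\rho^\star\ip{P}{x}\le\frac32LM(x)$. Hence there is $\varepsilon>0$ such that
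\begin{equation}\label{eq:slack}
\rho\ip{P}{x}\le(1-\varepsilon)LM(x)\quad\text{for all }x\in\mathbb R_+^{2J}.
\end{equation}
We show that \eqref{eq:slack} alone implies stability.

Under VQS a server holds at most $K=2^J$ jobs, so at most $N=LK$ jobs are in service. Let $X_j(t)$ count the type-$j$ jobs in the system, whether waiting or in service. Then
\begin{equation}\label{eq:step}
\|X(t+1)-X(t)\|_1\le A(t)+N .
\end{equation}
For $k\in\mathcal K$, define the \emph{gap}
\[
g_k(x)=M(x)-\ip{k}{x}=\max_{k'\in\mathcal K}\ip{k'-k}{x}\ge0 .
\]
Configurations have entries in $[0,K]$, so $g_k$ is $K$-Lipschitz for $\|\cdot\|_1$. Let $k^\ell(t)$ be the active configuration of server $\ell$, and let $G_\ell(t)=g_{k^\ell(t)}(X(t))$. We check the conditions of Lemma~\ref{lem:drift} for $Y=\|X\|_2$ and $G=\sum_\ell G_\ell$.

\emph{Condition (a).} This follows from \eqref{eq:step} and $G_\ell\le K\|X\|_1$.

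\emph{Condition (b).} Let $h^\ell_j$ count the type-$j$ jobs in server $\ell$. By \eqref{eq:fill}, if $h^\ell_j<k^\ell_j$, then all type-$j$ jobs are in service. Such types account for at most $N$ jobs in total, so
\[
\ip{h^\ell}{X}\ge\ip{k^\ell}{X}-KN=M(X)-G_\ell-KN .
\]
The conditional mean increment of $X$ is $\mu(\rho P-\sum_\ell h^\ell)$, and \eqref{eq:step} bounds its second moment. Expanding the square and using \eqref{eq:slack},
\begin{align*}
&\E_t[Y(t+1)^2]-Y(t)^2\\
&\quad\le2\mu\Big(\rho\ip{P}{X}-\sum_\ell\ip{h^\ell}{X}\Big)+O(1)\\
&\quad\le-2\mu\varepsilon LM(X)+2\mu G+O(1),
\end{align*}
where the right sides are evaluated at time $t$. Since $M(X)\ge Y/\sqrt{2J}$, this is (b).

\emph{Condition (c).} Let $E_\ell$ be the event that server $\ell$ is empty at the end of slot $t$. Given $\mathcal F_t$, it has probability at least $p=\mu^K$. On $E_\ell$, the next configuration has zero gap at a queue vector $q$ with $\|X(t+1)-q\|_1\le N$, so $G_\ell(t+1)\le KN$. Off $E_\ell$, the configuration is unchanged, and \eqref{eq:step} bounds the growth of its gap. In both cases,
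\[
G_\ell(t+1)\le G_\ell(t)\,\ind_{E_\ell^c}+K(A(t)+N).
\]
Taking $\E_t$ and summing over $\ell$ gives (c).

Lemma~\ref{lem:drift} now bounds $\E Y(t)$ uniformly in $t$. Since $Q(t)\le\|X(t)\|_1\le\sqrt{2J}\,Y(t)$, the system is stable.
\end{proof}

Smaller jobs require only a different weight function. The following statement implies~\cite[Corollary~1]{PG19}.

\begin{corollary}\label{cor:small}
For any size distribution, let $\eta=\Prob(R<2^{-J})$. Then VQS is stable for every $\rho<\frac23(1-\eta)\rho^\star$.
\end{corollary}

\begin{proof}
Take
\[
w(r)=\big((1-\eta)x_{\tau(r)}+\eta\,x_{2J-1}\big)\ind\{r\ge2^{-J}\}.
\]
Then $\E w(R)=(1-\eta)\ip{P}{x}$. Given a packing, discard its sizes below $2^{-J}$. Apply Proposition~\ref{prop:pack} to what remains, and again after shrinking every remaining size to $2^{-J}$. Averaging the two bounds with coefficients $1-\eta$ and $\eta$ shows that $B=\frac32M(x)$ is valid in Lemma~\ref{lem:weight}. Thus \eqref{eq:slack} holds, and stability follows as above.
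\end{proof}

\section{Best-Fit Based Scheduling}\label{sec:bf}

\subsection{The BF-J/S Algorithm}

The scheduling step of BF-J/S~\cite{PG19} has two phases. First, each server that had a departure in the previous slot, in turn, repeatedly takes the largest waiting job that fits. Second, each new job that is still waiting goes to the fullest server in which it fits, if there is one. By induction on $t$, no waiting job fits in any server after scheduling.

\subsection{Throughput Guarantee}

\begin{theorem}[{\cite[Theorem~2]{PG19}}]\label{thm:bf}
If $R\ge u$ almost surely for some $u>0$, then BF-J/S is stable for every $\rho<L/(2\E R)$, and hence for every $\rho<\frac12\rho^\star$.
\end{theorem}

\begin{proof}
Let $Y$ be the total size of the jobs in the system, and $y_\ell$ the total size in server $\ell$. Let $m_\ell$ be the maximum of $1/2$ and the job sizes in server $\ell$. Let $G_\ell$ count the waiting jobs larger than $m_\ell$, and put $G=\sum_\ell G_\ell$. Condition (a) of Lemma~\ref{lem:drift} holds because $Y$ changes by at most $A(t)+L$ and $G_\ell\le Y/u$.

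If $y_\ell\le1/2$, every waiting job is larger than $m_\ell=1/2$, so $Y\le G_\ell+L$. Hence $2y_\ell Y\ge Y-G_\ell-L$ for every value of $y_\ell$. This gives (b):
\begin{align*}
&\E_t[Y(t+1)^2]-Y(t)^2\\
&\quad\le2\mu Y\Big(\rho\,\E R-\sum_\ell y_\ell\Big)+O(1)\\
&\quad\le-\mu(L-2\rho\,\E R)Y+\mu G+O(1).
\end{align*}

For (c), let $E_\ell$ again be the event that server $\ell$ is empty at the end of slot $t$. Its conditional probability is at least $p=\mu^{\lfloor1/u\rfloor}$, so it suffices to show that
\[
G_\ell(t+1)\le G_\ell(t)\,\ind_{E_\ell^c}+A(t).
\]
Every job counted by $G_\ell(t+1)$ is larger than $m_\ell(t)$. This is clear unless $m_\ell$ decreases. In that case a job of size $m_\ell(t)$ has left, so the server's first choice is at least as large as any job of size at most $m_\ell(t)$ that stays in the queue. It follows that $G_\ell(t+1)\le G_\ell(t)+A(t)$.

On $E_\ell$ there are two possibilities. If the server had a departure, it takes the largest waiting job, if any, and $G_\ell(t+1)=0$. If it was already empty, no job was waiting at time $t$, and $G_\ell(t+1)\le A(t)$.

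Lemma~\ref{lem:drift} and $Q(t)\le Y(t)/u$ give stability. The last assertion follows from $\rho^\star\le L/\E R$.
\end{proof}

\section{Discussion and Open Problems}

The proof of Theorem~\ref{thm:vqs} bypasses the characterization of $\rho^\star$ in~\cite[Theorem~1]{PG19}, which we neither use nor reprove. The constant $2/3$ cannot be raised for VQS, as an example in~\cite{PG19} shows.

We make no claim about the hybrid algorithm VQS-BF of that paper. Its extra jobs can block the active configuration, so \eqref{eq:fill} may fail. It would be interesting to find a suitable $G$ for it. Also, our bound on the mean queue length under VQS involves $1/p=\mu^{-2^J}$, so useful delay estimates would need a finer analysis.

\appendix[End of the Proof of Lemma~\ref{lem:drift}]

We show that \eqref{eq:W} implies $\sup_t\E W(t)<\infty$. Negative drift and bounded second moments of the jumps would not suffice in general~\cite{PR99}. We use the fact that the jumps $\Delta=W(t+1)-W(t)$ are dominated by the i.i.d.\ variables $Z(t)=A(t)+C$, and we divert their large parts into an auxiliary queue $U$.

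Put $\alpha=\delta/6$ and $b=C/(2\alpha)$. Since $2W(t)\Delta\le W(t+1)^2-W(t)^2$, \eqref{eq:W} gives $\E_t\Delta\le-2\alpha$ whenever $W(t)\ge b$. Choose $T>0$ so large that $\xi(t)=(Z(t)-T)^+-\alpha$ has negative mean, and define
\[
U(0)=0,\qquad U(t+1)=(U(t)+\xi(t))^+ .
\]

\emph{The mean of $U$ is bounded} (as in~\cite{K62}). Unrolling the recursion and reversing time shows that $U(t)$ has the law of $\max_{0\le s\le t}\sum_{i<s}\xi(i)$. So $\E[U(t)^2]$ is finite and nondecreasing, and
\[
0\le\E[U(t+1)^2]-\E[U(t)^2]\le2\,\E\xi\;\E U(t)+\E[\xi^2].
\]
Hence $\E U(t)\le\E[\xi^2]/(2|\E\xi|)$.

\emph{The mean of $H=W-U$ is bounded above} (as in~\cite{H82}). We have $H(t+1)\le H(t)+D$, where $D=\Delta-\xi(t)$ satisfies
\[
D\le T+\alpha,\qquad |D|\le2Z(t)+\alpha .
\]
Choose $\theta>0$ with $\theta(T+\alpha)\le1$ and $\theta\,\E[(2Z+\alpha)^2]\le\alpha/2$. If $H(t)\ge b$, then $W(t)\ge b$, so $\E_tD\le-\alpha$. The inequality $e^z\le1+z+z^2$ for $z\le1$ then gives $\E_te^{\theta D}\le1-\theta\alpha/2$. If $H(t)<b$, then $\theta H(t+1)\le\theta b+1$. Therefore
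\[
\E e^{\theta H(t+1)}\le(1-\theta\alpha/2)\,\E e^{\theta H(t)}+e^{\theta b+1}.
\]
Thus $\E e^{\theta H(t)}$ is bounded. Since $W=U+H\le U+e^{\theta H}/\theta$, so is $\E W(t)$. \hfill$\square$

\end{document}
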